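# When Is Every Model Linear? Learning Minimum Variance Features by Mixing More Points Than Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Chidambaram and Ge showed that linear models trained with label smoothing or Mixup learn the minimum variance features of the data. We ask whether label augmentation can impose this on a model that is free to be nonlinear. Label smoothing and two-point Mixup cannot in general, but we prove that Mixup with $m$ points in $d$ dimensions does as soon as $m\gg d$. For data with bounded kurtosis, the optimal measurable model agrees on mixed inputs with Fisher's minimum variance linear predictor, up to an $O(d/m)$ fraction of that predictor's own error. For arbitrary data, with no density or moment assumptions, the normalized root mean square error of every model is at least that of the best linear feature under a capped loss, minus $O(\sqrt{d/m})$. Both rates are optimal. As a consequence, mixing many points can make an unrestricted model abandon a perfect nonlinear feature for an imperfect linear one.

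## 1 Introduction

Label smoothing (Szegedy et al., 2016) and Mixup (Zhang et al., 2018) replace one-hot training labels by soft ones. Chidambaram and Ge (2025) identified a bias common to both. A linear model can match soft labels only if its output concentrates within each class, so it is drawn to features with small within-class variance. For nonlinear models, they relate the two losses to the variance of the model's *output*.

Small output variance need not come from a low variance direction in the *data*. A flexible model can send each of two interlocking spirals to a constant, although neither class is concentrated along any direction. It is therefore unclear whether minimum variance feature learning belongs to label augmentation or only to linear models.

We show that the answer depends on a parameter that is usually fixed at two: the number of points being mixed.

### 1.1 Main Contributions

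Our results support the following principle.

> *When Mixup combines many more points than there are input dimensions, the best model of any kind learns the minimum variance linear feature and almost nothing else.*

Section 3.1 proves this under a fourth moment condition, which allows discrete data and any number of classes. Section 3.2 removes all assumptions and lower bounds the Mixup loss of every model by the variance of a linear feature. Section 4 shows that both results have the optimal dependence on the dimension and the number of mixed points, and gives a consequence for spurious correlations.

### 1.2 Related Work

**Label Augmentation and Linear Features.** Besides Chidambaram and Ge (2025), the closest work is by Beck et al. (2026). They show that logit regularization aligns *linear* classifiers with Fisher's discriminant for Gaussian data or quadratic losses. Hanselle et al. (2026) discuss the redundancy of Mixup in linear least squares. Carratino et al. (2022) find, in a second-order approximation of the Mixup loss, a penalty that pulls a model's Jacobian toward a linear fit.

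**Mixing More Than Two Points.** Zhang et al. (2018) tried Dirichlet mixtures of three or more inputs and reported no further gain. Venkataramanan et al. (2023) found that mixing a whole batch helps when done just before the final classifier. Park et al. (2022) derive an approximate loss for multi-point Mixup, and Chidambaram and Ge (2024) study the calibration of a multi-point variant. Optimal unrestricted models for two-point Mixup were analyzed by Chidambaram et al. (2022).

**Information Retained by a Sum.** Dembo et al. (2001) computed the maximal correlation between an i.i.d. sum and one summand. Johnson (2020), building on Johnson and Barron (2004), showed that only an $O(1/m)$ fraction of an additive statistic orthogonal to affine functions survives conditioning on the sum. That result concerns scalar variables with smooth densities and a spectral gap.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|R\|_2=(\mathbb E\|R\|^2)^{1/2}$ for a random vector $R$. We use $\preceq$ for the semidefinite order and $A^+$ for the pseudoinverse. The letters $c,C$ denote positive universal constants that may change between lines. The data distribution $\pi$ is on $\mathbb R^d\times[k]$, and may be a population or a finite training set. The one-hot encoding of $y$ is $e_y$. A *model* is any measurable $g:\mathbb R^d\to\Delta^{k-1}$.

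**Mixup with $m$ points.** Fix $m\ge2$ and $\alpha>0$. Draw $(X_i,Y_i)_{i\le m}$ i.i.d. from $\pi$ and, independently, $\lambda\sim\mathrm{Dirichlet}(\alpha,\dots,\alpha)$. Set
$$Z=\sum_i\lambda_iX_i,\qquad T=\sum_i\lambda_ie_{Y_i},\qquad \ell_{\rm MIX}(g)=-\mathbb E\sum_{y}T^y\log g^y(Z).$$
For $m=2$ this is standard Mixup. Larger $m$ also arises from repeating standard Mixup: combining two independent $m$-point mixtures with a $\mathrm{Beta}(m\alpha,m\alpha)$ weight gives a $2m$-point mixture.

We will use the quantities
$$s=\mathbb E\sum_i\lambda_i^2=\frac{\alpha+1}{m\alpha+1},\qquad \mathrm{Err}(g)=\frac{\mathbb E\|g(Z)-T\|^2}{s},\qquad \delta=\frac{(1+\alpha)^4}{\alpha}\cdot\frac dm .$$
Both $\ell_{\rm MIX}$ and $\mathrm{Err}$ are minimized by $g^*(Z)=\mathbb E[T\mid Z]$. With $\mathrm{Ent}$ denoting Shannon entropy, Pinsker's inequality gives
$$\ell_{\rm MIX}(g)-\ell_{\rm MIX}(g^*)\ge\mathbb E\|g(Z)-g^*(Z)\|^2,\qquad \ell_{\rm MIX}(g)-\mathbb E\,\mathrm{Ent}(T)\ge s\,\mathrm{Err}(g).\tag{2.1}$$

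**The minimum variance predictor.** If $X$ has finite variance, let $f^*$ minimize $\mathbb E\|e_Y-f(X)\|^2$ over affine $f:\mathbb R^d\to\mathbb R^k$. Write $r=e_Y-f^*(X)$ and $v=\mathbb E\|r\|^2$. For two classes with distinct means, the slope of $f^*$ is Fisher's direction, which minimizes within-class variance for a given separation of the class means. Since $T-f^*(Z)=\sum_i\lambda_ir_i$ and $\mathbb Er=0$, we have $\mathrm{Err}(f^*)=v$ for all $m$ and $\alpha$.

## 3 Main Theoretical Results

Complete proofs are in Appendix A.

Label smoothing cannot force an unrestricted model toward $f^*$. Its optimum is a fixed affine function of $\pi_{Y\mid X}$, so its predictions are unchanged by any invertible re-encoding of the inputs. Mixup with $m\le d$ cannot do so in general either (Proposition 4.1). We now show that this changes when $m\gg d$.

### 3.1 Distributions With Bounded Kurtosis

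**Assumption 3.1.** The input $X$ has finite fourth moments. For some $\kappa\ge1$, we have $\mathbb E\|r\|^4\le\kappa v^2$, and $\mathbb E\,a(X)^4\le\kappa(\mathbb E\,a(X)^2)^2$ for every affine $a:\mathbb R^d\to\mathbb R$.

The assumption is affinely invariant and does not require a density. Gaussian classes with arbitrary means and covariances satisfy it with $\kappa=3/\min_y\pi_Y(y)$.

**Theorem 3.2.** Under Assumption 3.1,
$$\mathbb E\|g^*(Z)-f^*(Z)\|^2\le C\kappa\delta\cdot\mathbb E\|T-f^*(Z)\|^2 .$$
Equivalently, $(1-C\kappa\delta)\,v\le\min_g\mathrm{Err}(g)\le v$.

The bound is relative, so it remains informative as the variance of the best feature tends to zero.

**Proof Sketch.** We must show that $Z$ says little about $\sum_i\lambda_ir_i$. When $m\gg d$, one example can be exchanged for a fresh one while the other weights are adjusted slightly to keep $Z$ fixed. Averaging over such exchanges gives a random variable with conditional mean exactly zero given $Z$. It is close to $\sum_i\lambda_ir_i$ because $r$ is uncorrelated with $X$, which we exploit through Plancherel's identity.

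To see what a model has learned about an individual input $x$, we mix $x$ with random training inputs and average the output. Define the *response* of $g$ by
$$\Phi_g(x)=\mathbb Ee_Y+\frac ms\,\mathbb E\big[\lambda_1\big(g(Z)-\mathbb Eg(Z)\big)\,\big|\,X_1=x\big].$$
The normalization is chosen so that $\Phi_{f^*}=f^*$.

**Corollary 3.3.** Under Assumption 3.1, every model $g$ satisfies
$$\mathbb E\|\Phi_g(X)-f^*(X)\|^2\le\frac2s\big(\ell_{\rm MIX}(g)-\ell_{\rm MIX}(g^*)\big)+C\kappa\delta v .$$

### 3.2 General Distributions

Without assumptions, $v$ is the wrong benchmark. A sufficiently distant outlier of probability much less than $1/m$ ruins least squares, yet almost never enters a mixture. We therefore cap the cost of each example.

**Definition 3.4 (Capped Minimum Variance).** For $\Lambda>0$, let
$$v_\Lambda=\inf_{f\text{ affine}}\mathbb E\min\{\|e_Y-f(X)\|^2,\Lambda\}.$$

The cap $\Lambda=2$ is the squared diameter of the simplex. Affine predictors projected onto the simplex thus achieve mean squared error at most $v_2$, up to an arbitrarily small amount.

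**Theorem 3.5.** For every distribution $\pi$, every model $g$ and every $\Lambda>0$,
$$\sqrt{\mathrm{Err}(g)}\ \ge\ \sqrt{v_\Lambda}-C\sqrt{\Lambda\delta}.$$
Consequently, $\ell_{\rm MIX}(g)\ge\mathbb E\,\mathrm{Ent}(T)+s\big(\sqrt{v_\Lambda}-C\sqrt{\Lambda\delta}\big)_+^2$.

So if $m\gg d$ and any model fits the mixed labels well, then the data have a low variance linear feature outside a small set of outliers.

**Proof Sketch.** An example can be exchanged only if the other examples can compensate for it. We show that this holds after discarding an $O(\delta)$ fraction of the distribution, chosen as a function of those other examples. We then run the exchange argument on the clipped residuals of a robust linear fit to what remains. Three blocks of examples, each compensated by the next, keep the resulting test variables orthogonal. This preserves the coefficient $1$ in front of $\sqrt{v_\Lambda}$.

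**Comparisons to existing results.** The feature learning theorems of Chidambaram and Ge (2025) and Beck et al. (2026) assume a linear model, whereas here linearity is the conclusion. The price is that more than two points must be mixed, and Section 4 shows that this is unavoidable. Unlike Johnson (2020), we work in any dimension and need neither a density nor a spectral gap for the data.

We also use no normal approximation, which would not reach our threshold. Wishart matrices show that sums of vectors with bounded kurtosis can remain far from Gaussian in total variation until $m$ is of order $d^{3/2}$ (Bubeck et al., 2016).

## 4 Examples

### 4.1 The Threshold and Both Rates Are Optimal

A finite set is in *general position* if every subset of at most $d+1$ of its points is affinely independent. The following observation is in the spirit of the two-point analysis of Chidambaram et al. (2022).

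**Proposition 4.1.** Suppose $\pi_X$ is supported on a finite set in general position and $Y$ is a function of $X$. If $m\le d$, then $\mathrm{Err}(g^*)=0$, whatever the labels are.

**Proposition 4.2.** For every even $d$, there are two balanced Gaussian classes (so $\kappa=6$) such that, for all $m$ and $\alpha$,
$$\mathbb E\|g^*(Z)-f^*(Z)\|^2\ge\tfrac1{14}\min\{1,ds\}\cdot\mathbb E\|T-f^*(Z)\|^2>0.$$

**Proposition 4.3.** For all $2\le d\le m$, there is a binary distribution such that $\sqrt{\mathrm{Err}(g^*)}\le\sqrt{v_2}-c\sqrt{d/m}$ for all $\alpha$.

Since $s\ge1/m$, both theorems have the optimal order in $(d,m)$ for each fixed $\alpha$. For $\alpha\le1$ we have $ds\ge c\min\{1,\delta\}$, so Theorem 3.2 is optimal in $\alpha$ as well. We do not claim optimal dependence on large $\alpha$.

### 4.2 Spurious Linear Correlations

Let $Y\in\{\pm1\}$ be balanced and let $a$ be an independent random sign. Let $X=(a,\,aY,\,\varepsilon Y)$, where $\varepsilon$ is another independent sign with $\mathbb P(\varepsilon=1)=0.9$. The first two coordinates determine the label, so the optimal label smoothing model classifies every input correctly.

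These two coordinates are uncorrelated with the label and with the third coordinate, so $f^*$ ignores them. By Corollary 3.3, $\Phi_{g^*}\to f^*$ at each of the eight inputs as $m\to\infty$. For large $m$, the response of the optimal Mixup model therefore misclassifies the entire minority group $\{\varepsilon=-1\}$. This happens with unlimited capacity, and without the variance of the spurious feature tending to zero.

## 5 Conclusion

We have shown that Mixup by itself can enforce minimum variance feature learning, and that the number of points it needs in the worst case is proportional to the dimension. Our results concern mixed inputs and the responses obtained by averaging over them. The value of a trained network at an unmixed input also depends on how its architecture extrapolates, and understanding that step is a natural next question.

## A Omitted Proofs

### A.1 Helper Lemmas

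Let $\psi_1(u)=\frac2{\sqrt3}\cos^2(\pi u/2)\,\mathbf 1\{|u|\le1\}$. Then $q=\psi_1^2$ is an even $C^1$ probability density bounded by $4/3$, and $\psi_1$ has two weak derivatives in $L^2$. Put $\sigma^2=\int(\psi_1')^2$.

The first lemma is the core of both theorems. Its proof uses an antisymmetric function of an exchangeable pair, as in Stein (1986), with the square-root weighting familiar from locally balanced Markov chains (Zanella, 2020).

**Lemma A.1 (Exchange).** Let $(\phi_i,t_i)_{i\le n}$ be i.i.d. copies of a square integrable pair $(\phi,t)\in\mathbb R^k\times\mathbb R^N$ with $\mathbb E\phi=0$ and $\mathbb E[\phi t^\top]=0$. Let $\xi\in\mathbb R^N$ be independent of them, with i.i.d. coordinates of density $q$. Set
$$U=\xi+\sum_it_i,\qquad\gamma=\|\mathbb E\,tt^\top\|_{\rm op},\qquad b=\mathbb E\big[\|\phi\|^2\|t\|^2\big]+\mathbb E\|\phi\|^2\,\mathbb E\|t\|^2 .$$
Then
$$\Big\|\mathbb E\Big[\sum_i\phi_i\,\Big|\,U\Big]\Big\|_2^2\le C\big(n+n(n-1)\gamma\big)\,b.$$

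*Proof.* Both sides are additive over the coordinates of $\phi$, so take $k=1$. We may assume $b<\infty$. Let $(\phi',t')$ be another independent copy, and let $\mathbb E'$ average over it alone. The differences $\zeta=\phi-\phi'$ and $\Delta=t-t'$ satisfy
$$(\zeta,\Delta)\overset{d}{=}(-\zeta,-\Delta),\qquad\mathbb E\zeta\Delta=0,\qquad\|\mathbb E\Delta\Delta^\top\|_{\rm op}\le2\gamma,\qquad\mathbb E\zeta^2\|\Delta\|^2\le8b.$$

*Step 1: a variable with conditional mean zero.* Let $\psi(u)=\prod_j\psi_1(u_j)$, so that $\xi$ has density $\psi^2$. Define
$$\Psi_i=\frac{\mathbb E'[(\phi_i-\phi')\,\psi(\xi+t_i-t')]}{\psi(\xi)}.$$
Jensen's inequality gives $\mathbb E\Psi_i^2\le\mathbb E\zeta^2$. For bounded measurable $G$, the substitution $u=\xi+t_i$ gives
$$\mathbb E[\Psi_iG(U)]=\mathbb E\Big[(\phi_i-\phi')\int\psi(u-t')\psi(u-t_i)\,G\Big(u+\sum_{l\ne i}t_l\Big)du\Big].$$
Swapping $(\phi_i,t_i)$ with $(\phi',t')$ changes the sign of the integrand, so this is zero. Hence $\mathbb E[\Psi_i\mid U]=0$, and it suffices to bound $\mathbb E(\sum_i(\Psi_i-\phi_i))^2$.

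We have $(\Psi_i-\phi_i)\psi(\xi)=F_i(\xi)$, where
$$F_i(u)=\mathbb E'\big[(\phi_i-\phi')(\psi(u+t_i-t')-\psi(u))\big].$$
The $F_i$ are i.i.d. elements of $L^2(\mathbb R^N)$, independent of $\xi$. Therefore
$$\mathbb E\Big(\sum_i(\Psi_i-\phi_i)\Big)^2\le\mathbb E\Big\|\sum_iF_i\Big\|_{L^2}^2=n\,\mathbb E\|F_1\|_{L^2}^2+n(n-1)\|\mathbb EF_1\|_{L^2}^2.\tag{A.1}$$

*Step 2: Fourier transform.* Let $\omega$ have density $|\hat\psi|^2$, using the unitary Fourier transform. Its coordinates are i.i.d. and symmetric, with $\mathbb E\omega_j^2=\sigma^2$ and $\mathbb E\omega_j^4=\int(\psi_1'')^2\le C$. By Plancherel's identity,
$$\|\psi(\cdot+\Delta)-\psi\|_{L^2}^2=\mathbb E_\omega|e^{\mathrm i\langle\omega,\Delta\rangle}-1|^2\le\sigma^2\|\Delta\|^2.$$
Thus $\mathbb E\|F_1\|_{L^2}^2\le8\sigma^2b$. The symmetry of $(\zeta,\Delta)$ removes the real part of $\mathbb E[\zeta(e^{\mathrm i\langle\omega,\Delta\rangle}-1)]$, so
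$$\|\mathbb EF_1\|_{L^2}^2=\mathbb E_\omega K(\omega)^2,\qquad K(\omega):=\mathbb E[\zeta\sin\langle\omega,\Delta\rangle].$$

*Step 3: bounding $K$.* Since $\mathbb E\zeta\Delta=0$, we have $\nabla K(\omega)=\mathbb E[\zeta\Delta(\cos\langle\omega,\Delta\rangle-1)]$. Test this against a unit vector, and use Cauchy–Schwarz and $|1-\cos u|\le|u|$. This gives
$$\|\nabla K(\omega)\|^2\le2\gamma\,\mathbb E[\zeta^2\langle\omega,\Delta\rangle^2],\qquad\text{so}\qquad\mathbb E_\omega\|\nabla K\|^2\le16\sigma^2\gamma b .$$
Also $|\partial_j^2K|\le a_j:=\mathbb E[|\zeta|\Delta_j^2]$ everywhere, and
$$\sum_ja_j^2\le\sum_j\mathbb E[\Delta_j^2]\,\mathbb E[\zeta^2\Delta_j^2]\le16\gamma b.$$

Let $\omega^{(j)}$ be $\omega$ with its $j$th coordinate set to zero. Taylor's theorem gives
$$|K(\omega)-K(\omega^{(j)})|\le|\omega_j\,\partial_jK(\omega^{(j)})|+\tfrac12\omega_j^2a_j,\qquad|\partial_jK(\omega^{(j)})|\le|\partial_jK(\omega)|+|\omega_j|a_j.$$
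Square the first inequality, use the independence of $\omega_j$ and $\omega^{(j)}$, and then apply the second. We obtain
$$\mathbb E_\omega(K(\omega)-K(\omega^{(j)}))^2\le C\big(\mathbb E_\omega(\partial_jK(\omega))^2+a_j^2\big).$$
The function $K$ is odd, so it has mean zero. The Efron–Stein inequality now yields
$$\mathbb E_\omega K^2\le\sum_j\mathbb E_\omega(K(\omega)-K(\omega^{(j)}))^2\le C\gamma b.$$
Substituting into (A.1) finishes the proof. ∎

The noise $\xi$ will come from the mixing weights, through the splitting device of Nummelin (1978); see also Bally and Caramellino (2016).

**Lemma A.2 (Splitting).** There are $a_0,\eta>0$ and $\beta\in(0,1)$, with $\beta\ge c\min\{\alpha,1\}$ and $\beta\eta^2\ge c\alpha$, such that a $\mathrm{Gamma}(\alpha)$ variable can be written as
$$B(a_0+\eta\xi)+(1-B)W^\circ.$$
Here $B\sim\mathrm{Bernoulli}(\beta)$, $\xi\sim q$ and $W^\circ$ are independent.

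*Proof.* It suffices that the Gamma density be at least $4\beta/(3\eta)$ on $[a_0-\eta,a_0+\eta]$. If $\alpha\le1$, the density is at least $\alpha e^{-3}/3$ on $[1,3]$. Take $a_0=2$, $\eta=1$ and $\beta=\alpha e^{-3}/4$.

If $\alpha>1$, Stirling's formula shows that the density at $\alpha$ is at least $c/\sqrt\alpha$. Its logarithmic derivative on $[\alpha,\alpha+2\sqrt\alpha]$ is at least $-3/\sqrt\alpha$. Take $a_0=\alpha+\sqrt\alpha$, $\eta=\sqrt\alpha$ and $\beta$ a small constant. ∎

The next lemma replaces moment assumptions in Theorem 3.5. It is related to the row reweighting of Cohen et al. (2015), and its proof adapts the barrier method of Batson et al. (2012) and Srivastava and Vershynin (2013). For $P\succeq0$, let $L_P(x)=x^\top P^+x$ if $x$ is in the range of $P$, and $L_P(x)=\infty$ otherwise. Thus $L_P(x)\le\tau$ exactly when $xx^\top\preceq\tau P$.

**Lemma A.3 (Trimming).** Let $x,x_1,\dots,x_{2n}$ be i.i.d. in $\mathbb R^D$ and let $M=\sum_jx_jx_j^\top$. There is a function $\chi:\mathbb R^D\to[0,1]$, depending measurably on $x_1,\dots,x_{2n}$, such that:

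1. $\mathbb E_x[\chi(x)xx^\top]\preceq2M/n$;
2. $\chi(x)>0$ only if $L_M(x)\le1/4$;
3. $\mathbb E[1-\chi(x)]\le5D/n$.

*Proof.* Start from $P_0=\sum_{j>n}x_jx_j^\top$. For $j=1,\dots,n$, set
$$\chi_j(x)=\mathbf 1\{L_{P_{j-1}}(x)\le\tfrac14\},\qquad\Sigma_j=\mathbb E_x[\chi_j(x)xx^\top],\qquad P_j=P_{j-1}+\chi_j(x_j)x_jx_j^\top-\tfrac12\Sigma_j.$$
Since $\Sigma_j\preceq P_{j-1}/4$, all the $P_j$ have the same range, and $0\preceq P_j\preceq M$. Summing the recursion gives $\frac12\sum_j\Sigma_j\preceq M$. Hence $\chi=\frac1n\sum_j\chi_j$ satisfies items 1 and 2.

For item 3, work on the common range and condition on the samples used before step $j$. Let
$$Q=P_{j-1}^{-1/2}(P_j-P_{j-1})P_{j-1}^{-1/2},\qquad\hat\Sigma=P_{j-1}^{-1/2}\Sigma_jP_{j-1}^{-1/2}.$$
Then $Q\succeq-I/8$, $\mathbb EQ=\hat\Sigma/2$ and $\mathbb EQ^2\preceq\frac14\hat\Sigma-\frac34\hat\Sigma^2$. Therefore
$$\mathbb E(I+Q)^{-1}\preceq\mathbb E[I-Q+2Q^2]\preceq I.$$
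So, given $P_0$, the sequence $L_{P_j}(x)$ is a supermartingale for each $x$ in the range of $P_0$. For other $x$ it is identically infinite. With $L=L_{P_0}(x)$, Jensen's inequality gives
$$\mathbb E[1-\chi_j(x)]\le\mathbb E\min\{1,4L_{P_{j-1}}(x)\}\le\mathbb E\min\{1,4L\}\le5\,\mathbb E\frac L{1+L}.$$
The last ratio, read as $1$ when $L=\infty$, is the leverage score of $x$ among the $n+1$ exchangeable vectors $x,x_{n+1},\dots,x_{2n}$. These scores sum to at most $D$, which proves item 3. ∎

### A.2 Proofs for Section 3

**Common setup.** Write $\bar x=(1,x)\in\mathbb R^{d+1}$. Realize $\lambda_i=W_i/W$, where $W=\sum_iW_i$ and the $W_i$ are i.i.d. $\mathrm{Gamma}(\alpha)$ variables built from $(B_i,\xi_i,W_i^\circ)$ as in Lemma A.2. The total $W$ is independent of $\lambda$ and the data. Put
$$V=\sum_iW_i\bar X_i=W\bar Z,\qquad w=\mathbb EW_1^2=\alpha(\alpha+1).$$
Observing $V$ is the same as observing $(W,Z)$. We will use
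$$s\,\mathbb EW^2=mw,\qquad\mathbb EW_1^4\le6(1+\alpha)^2w,\qquad\frac{w}{\beta\eta^2}\le C(1+\alpha),\qquad\frac d{\beta m}\le C\delta.\tag{A.2}$$
Both theorems are trivial when $\delta$ is bounded below by a constant, since $0\le\mathrm{Err}(g^*)\le v$ and $v_\Lambda\le\Lambda$. We therefore assume $\beta m\ge20$.

Partition $[m]$ into three blocks $I_1,I_2,I_3$, each of size at least $m/5$, with block indices read cyclically. Fix a block $I=I_l$. Its *helpers* are $H=\{j\in I_{l+1}:B_j=1\}$. Let $M=\sum_{j\in H}\bar X_j\bar X_j^\top$, and let $\mathcal F$ be generated by $H$ and $(X_j)_{j\in H}$. Chebyshev's inequality gives
$$\mathbb P(|H|<\beta m/10)\le20/(\beta m).\tag{A.3}$$

Suppose we are given functions $\chi(x)\in[0,1]$ and $\rho(x,y)\in\mathbb R^k$ that may depend measurably on $\mathcal F$, with $\rho\in L^2(\pi)$. Write $\mathbb E_\pi$ for the average over a fresh $(X,Y)\sim\pi$. Put $p=\mathbb E_\pi\chi$ and $\mathbb E_\chi[\cdot]=\mathbb E_\pi[\chi\,\cdot]/p$, read as zero if $p=0$. Using independent coins, *keep* each $i\in I$ with probability $\chi(X_i)$, and define
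$$S=\sum_{i\text{ kept}}W_i\,\rho(X_i,Y_i).$$
Let $\mathcal G\supseteq\mathcal F$ be generated by the set of kept indices and by all variables attached to the other indices of $[m]$, except $\xi_H=(\xi_j)_{j\in H}$. We add a subscript $l$ to these objects when the block matters.

**Lemma A.4 (One Block).** Suppose that almost surely $\mathbb E_\pi[\chi\rho\bar X^\top]=0$ and $\mathbb E_\pi[\chi\bar X\bar X^\top]\preceq60M/(\beta m)$. Then
$$\big\|\mathbb E[S\mid\mathcal G,V]\big\|_2^2\le Cmw\,\frac{(1+\alpha)^3}{\alpha}\,\beta\,\mathbb E[\Theta],\qquad\Theta=\mathbb E_\pi\big[\chi\,(\|\rho\|^2+\mathbb E_\chi\|\rho\|^2)\,\bar X^\top M^+\bar X\big].$$

*Proof.* Condition on $\mathcal G$. If $p=0$ then $S=0$, so assume $p>0$, and let $n$ be the number of kept indices. The kept triples $(W_i,X_i,Y_i)$ are i.i.d. with law $\mathrm{Gamma}(\alpha)\otimes(\chi\pi/p)$, and are independent of $\xi_H$.

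Let $A$ have columns $\eta\bar X_j$ for $j\in H$, so that $AA^\top=\eta^2M$. The second hypothesis puts each kept $\bar X_i$ in the range of $A$ almost surely. With $t_i=W_iA^+\bar X_i$, we therefore have
$$V=A\Big(\xi_H+\sum_{i\text{ kept}}t_i\Big)+(\text{a }\mathcal G\text{-measurable vector}).$$
Thus conditioning on $\xi_H+\sum_it_i$ reveals at least as much as conditioning on $V$.

Apply Lemma A.1 with $\phi_i=W_i\rho(X_i,Y_i)$. The first hypothesis gives $\mathbb E\phi t^\top=0$. It also gives $\mathbb E\phi=0$, because $\bar X$ has a constant coordinate. We have $\|t_i\|^2=W_i^2\bar X_i^\top M^+\bar X_i/\eta^2$, and $A^+A$ is an orthogonal projection. Hence
$$\gamma\le\frac{60w}{p\beta m\eta^2}\le\frac{C(1+\alpha)}{pm},\qquad b\le\frac{\mathbb EW_1^4}{p\,\eta^2}\,\Theta.$$
Now average, using $\mathbb E[n\mid\mathcal F]\le mp$ and $\mathbb E[n(n-1)\mid\mathcal F]\le m^2p^2$. The resulting bound is $Cm(1+\alpha)\,\mathbb E[W_1^4]\,\mathbb E[\Theta]/\eta^2$. The claim follows from (A.2) and $\eta^{-2}\le C\beta/\alpha$. ∎

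**Proof of Theorem 3.2.** Restrict to the affine hull of the support and change coordinates so that $\mathbb E\bar X\bar X^\top=I$. This does not increase the dimension. We have
$$\mathbb E\Big[\sum_iW_ir_i\,\Big|\,V\Big]=W\,(g^*(Z)-f^*(Z)).$$
By (A.2), it suffices to bound the second moment of the left side by $C\kappa\delta\,mwv$.

We use the following consequence of Oliveira (2016, Theorem 1.1). Let $x_1,\dots,x_n$ be i.i.d. in $\mathbb R^D$ with $\mathbb Exx^\top=I$ and $\mathbb E\langle\theta,x\rangle^4\le\kappa\|\theta\|^4$ for all $\theta$. If $n\ge C\kappa D$, then $\sum_jx_jx_j^\top\succeq\frac n2I$ with probability at least $1-2e^{-cn/\kappa}$.

We may assume that $\beta m$ exceeds a large constant times $\kappa d$, since otherwise $\kappa\delta\ge c$ and there is nothing to prove. For each block take $\rho=r$ and the constant function $\chi=\mathbf 1\{M\succeq\frac{\beta m}{20}I\}$. By (A.3) and Oliveira's theorem,
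$$\mathbb P(\chi=0)\le C\kappa/(\beta m)\le C\kappa\delta.$$

The hypotheses of Lemma A.4 hold, the first by the normal equations for $f^*$. Cauchy–Schwarz in each coordinate of $\bar X$ gives $\mathbb E[\|r\|^2\|\bar X\|^2]\le\kappa v(d+1)$. Hence $\Theta\le C\kappa vd/(\beta m)$, and
$$\|\mathbb E[S\mid V]\|_2^2\le\|\mathbb E[S\mid\mathcal G,V]\|_2^2\le C\kappa\delta\,mwv.$$
The remaining part of the block's sum is $(1-\chi)\sum_{i\in I}W_ir_i$. Its second moment is $\mathbb P(\chi=0)\,|I|\,wv\le C\kappa\delta\,mwv$. Adding the three blocks proves the first assertion.

The second assertion follows from the Pythagorean identity $\mathrm{Err}(g^*)=v-\mathbb E\|g^*(Z)-f^*(Z)\|^2/s$. ∎

**Proof of Corollary 3.3.** Let $R$ be $g(Z)-f^*(Z)$ minus its mean. The function $a=\Phi_g-f^*$ satisfies $a(x)=\frac ms\mathbb E[\lambda_1R\mid X_1=x]$. By exchangeability, $\mathbb Ea(X)=\mathbb ER/s=0$ and
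$$s\,\mathbb E\|a(X)\|^2=\mathbb E\Big\langle R,\sum_i\lambda_ia(X_i)\Big\rangle\le\|R\|_2\sqrt{s\,\mathbb E\|a(X)\|^2}.$$
Thus $\mathbb E\|a(X)\|^2\le\mathbb E\|g(Z)-f^*(Z)\|^2/s$. Insert $g^*$ and apply (2.1) and Theorem 3.2. ∎

**Proof of Theorem 3.5.** It suffices to treat $g=g^*$. Write $\epsilon=\mathrm{Err}(g^*)$ and
$$\mathcal E=\sum_iW_ie_{Y_i}-Wg^*(Z),\qquad\text{so that}\qquad\|\mathcal E\|_2^2=mw\epsilon.$$

*Step 1: test variables.* Fix a block. If $|H|<\beta m/10$, set $\chi=0$. Otherwise apply Lemma A.3 to the first $2\lfloor|H|/2\rfloor$ helper vectors $\bar X_j$, noting that $\lfloor|H|/2\rfloor\ge\beta m/30$. The second hypothesis of Lemma A.4 then holds. Moreover $\chi(x)>0$ implies $L_M(\bar x)\le1/4$, and (A.3) gives $\mathbb E[1-\chi(X)]\le Cd/(\beta m)\le C\delta$.

Let $h:\mathbb R^k\to\mathbb R$ be the Huber function, whose gradient is the projection onto the ball of radius $\sqrt\Lambda$. Let $f_\chi$ minimize $\mathbb E_\pi[\chi\,h(e_Y-f(X))]$ over affine $f$. Since $X$ is bounded where $\chi>0$, this objective is convex and $C^1$. It is coercive modulo affine maps that vanish $\chi\pi$-almost everywhere, so a minimizer exists. We take the one of least norm, which is $\mathcal F$-measurable as a limit of ridge-penalized minimizers.

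Put $\rho(x,y)=\nabla h(e_y-f_\chi(x))$. Then
$$\mathbb E_\pi[\chi\rho\bar X^\top]=0,\qquad\langle e_Y-f_\chi(X),\rho\rangle\ge\|\rho\|^2=\min\{\|e_Y-f_\chi(X)\|^2,\Lambda\}.\tag{A.4}$$
Also $\Theta\le2\Lambda\operatorname{tr}(M^+\mathbb E_\pi[\chi\bar X\bar X^\top])\le C\Lambda d/(\beta m)$. Lemma A.4 gives
$$\|\mathbb E[S\mid\mathcal G,V]\|_2^2\le Cmw\Lambda\delta/(1+\alpha).\tag{A.5}$$

The variable $S_l$ has mean zero given the other two blocks, and $S_{l+1}$ depends only on those two blocks. So $S_1,S_2,S_3$ are pairwise orthogonal. Define $\bar v$ by
$$mw\bar v=\|S_1+S_2+S_3\|_2^2=\sum_l|I_l|\,w\,\mathbb E[\chi_l\|\rho_l\|^2].$$
By (A.4) we have $\mathbb E_\pi\|\rho_l\|^2\ge v_\Lambda$ and $\|\rho_l\|^2\le\Lambda$. Therefore
$$\bar v\ge v_\Lambda-C\Lambda\delta.\tag{A.6}$$

*Step 2: a Cramér–Rao bound.* Let $\mathrm{RSS}_n$ be the expected residual sum of squares of the affine least squares fit of $e_Y$ on $n$ i.i.d. examples. It is nondecreasing in $n$. Let $H'=\{i\in[m]:B_i=1\}$. We claim that
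$$\eta^2\,\mathbb E\,\mathrm{RSS}_{|H'|}\le Cmw\epsilon.\tag{A.7}$$

Condition on everything except $\xi_{H'}$ and fix a class $y$. Let $u\in\mathbb R^{H'}$ be the residual vector from regressing $(\mathbf 1\{Y_i=y\})_{i\in H'}$ on $(\bar X_i)_{i\in H'}$. Then $\sum_iu_i\bar X_i=0$, so moving $\xi_{H'}$ in direction $u$ leaves $V$ fixed. Along this direction, the coordinate $\mathcal E^y$ has derivative $\eta\|u\|^2$. Integration by parts along these lines gives
$$\eta\|u\|^2=-\mathbb E\Big[\mathcal E^y\sum_iu_i\frac{q'(\xi_i)}{q(\xi_i)}\Big]\le2\sigma\|u\|\,\big(\mathbb E(\mathcal E^y)^2\big)^{1/2}.$$
Hence $\eta^2\|u\|^2\le4\sigma^2\,\mathbb E(\mathcal E^y)^2$. Summing over $y$ and averaging proves (A.7).

*Step 3: the helpers' least squares fit.* Fix a block and let $\hat f$ be the minimum norm affine least squares fit on its helpers. Suppose a fresh example with $L=L_M(\bar X)<\infty$ is added to them. By the Sherman–Morrison formula, its residual in the new fit is $(e_Y-\hat f(X))/(1+L)$. We have $L\le1/4$ where $\chi>0$, so exchangeability gives
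$$\mathbb E\big[\chi(X)\|e_Y-\hat f(X)\|^2\,\big|\,H\big]\le\frac{2\,\mathrm{RSS}_{|H|+1}}{|H|+1}\,\mathbf 1\{|H|\ge\beta m/10\}.$$
Independently of $H$, the set $H'\setminus H$ is nonempty with probability at least $1/2$. Thus $\mathbb E\,\mathrm{RSS}_{|H|+1}\le2\,\mathbb E\,\mathrm{RSS}_{|H'|}$.

Let $R$ be the following vector minus its conditional mean given $\mathcal G$:
$$\sum_{i\text{ kept}}W_i\big(e_{Y_i}-\hat f(X_i)\big)+\eta\sum_{j\in H}\xi_j\big(e_{Y_j}-\hat f(X_j)\big).$$
The summands are independent given $\mathcal G$. The preceding bounds, (A.7) and (A.2) therefore give
$$\|R\|_2^2\le C\Big(\frac w\beta+\eta^2\Big)\mathbb E\,\mathrm{RSS}_{|H'|}\le C(1+\alpha)\,mw\epsilon.\tag{A.8}$$

Up to a $\mathcal G$-measurable vector, $R$ equals $\sum_{i\le m}W_i(e_{Y_i}-\hat f(X_i))$. This sum equals $\mathcal E+W(g^*(Z)-\hat f(Z))$. Hence $R-\mathcal E$ is measurable with respect to $(\mathcal G,V)$.

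Finally, (A.4) allows us to replace $\hat f$ by $f_\chi$ when pairing with $\rho$. So
$$\mathbb E\langle R,S\rangle=|I|\,w\,\mathbb E\big[\chi\langle e_Y-f_\chi(X),\rho\rangle\big]\ge\|S\|_2^2.$$

*Step 4: conclusion.* Sum the last inequality over the three blocks and write $R_l=\mathcal E+(R_l-\mathcal E)$. This gives
$$mw\bar v\le\mathbb E\Big\langle\mathcal E,\sum_lS_l\Big\rangle+\sum_l\mathbb E\big\langle R_l-\mathcal E,\ \mathbb E[S_l\mid\mathcal G_l,V]\big\rangle.$$
By Cauchy–Schwarz, (A.5) and (A.8),
$$\bar v\le\sqrt{\epsilon\bar v}+C\sqrt{\epsilon\Lambda\delta}.$$
If $\bar v>\epsilon$, dividing by $\sqrt{\bar v}$ gives $\sqrt{\bar v}\le\sqrt\epsilon+C\sqrt{\Lambda\delta}$. If $\bar v\le\epsilon$, the same inequality is immediate. Combining it with (A.6) proves the first assertion, and (2.1) gives the second. ∎

### A.3 Proofs for Section 4

**Proof of Proposition 4.1.** Condition on the draws, and let $A$ be the set of distinct inputs drawn, so $|A|\le d$. Their total weights follow a Dirichlet law, so $Z$ has a density on $\operatorname{aff}A$.

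Let $B$ be any set of at most $d$ support points. If $A\not\subseteq B$, general position shows that $\operatorname{aff}A\cap\operatorname{aff}B$ is empty or a proper affine subspace of $\operatorname{aff}A$. So $Z\notin\operatorname{aff}B$ almost surely. If $A\subseteq B$, the barycentric coordinates of $Z$ in $B$ are the true weights.

Thus $Z$ almost surely has only one representation as a convex combination of at most $d$ support points, and this representation determines $T$. ∎

**Proof of Proposition 4.2.** Use labels $Y=\pm1$. Let $J=\operatorname{diag}(I_{d/2},-I_{d/2})$ and $X\mid Y\sim N(0,I+YJ)$. Then $f^*=(\frac12,\frac12)$ and $v=\frac12$. With $R=\sum_i\lambda_iY_i$, the ratio to be bounded is $\|\mathbb E[R\mid Z]\|_2^2/s$.

Let $s_j=\mathbb E\sum_i\lambda_i^j$. The recursion $s_{j+1}=s_j\frac{\alpha+j}{m\alpha+j}$ gives $s^2\le s_3\le2s^2$ and $s_4\le6s^3$.

Given the weights and labels, $Z\sim N(0,aI+bJ)$ with $a=\sum_i\lambda_i^2$ and $b=\sum_i\lambda_i^2Y_i$. So $Q=Z^\top JZ$ has conditional mean $db$. Its conditional variance is $2d(a^2+b^2)\le4d\sum_i\lambda_i^3$, because $b^2\le a^2\le\sum_i\lambda_i^3$. Therefore
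$$\frac{\|\mathbb E[R\mid Z]\|_2^2}{s}\ge\frac{(\mathbb E[RQ])^2}{s\,\mathbb EQ^2}\ge\frac{d^2s_3^2}{s(d^2s_4+4ds_3)}\ge\frac{ds}{6ds+8}\ge\frac{\min\{1,ds\}}{14}.\qquad∎$$

**Proof of Proposition 4.3.** Take $x_0,\dots,x_n$ in general position. Halfspaces induce at most $(n+1)^{d+1}$ labelings of $x_1,\dots,x_n$. By Hoeffding's inequality and a union bound, for large $n$ there is a labeling on which every halfspace makes at least $n/4$ errors. Use these labels, and give $x_0$ label $1$.

Spread mass $\tau d/m$ uniformly over the *rare* points $x_1,\dots,x_n$, and put the rest on $x_0$. Here $\tau$ is a small constant. Wherever an affine $f$ fails to rank the true class strictly first, $\|e_y-f(x)\|^2\ge1/2$. Hence $v_2\ge\tau d/(8m)$.

Let $g$ decode $Z$ as in Proposition 4.1 when $Z$ is a convex combination of at most $d$ support points, and output $e_1$ otherwise. Let $K$ be the number of rare draws. If at most $d$ distinct points are drawn, then $g(Z)=T$ almost surely. Otherwise $K\ge d$ and $Z$ has a density on $\mathbb R^d$. In that case $g(Z)=e_1$ almost surely, and $\|g(Z)-T\|^2\le2K\sum_{i\text{ rare}}\lambda_i^2$. Therefore
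$$\mathrm{Err}(g^*)\le\frac2m\,\mathbb E[K^2\mathbf 1\{K\ge d\}]\le\frac2m\sum_{j\ge d}j^2\frac{(\tau d)^j}{j!}\le\frac2m\sum_{j\ge2}j^2(e\tau)^j\le\frac{C\tau^2}m.$$
For a sufficiently small universal $\tau$, this is at most $v_2/4$. Thus $\sqrt{v_2}-\sqrt{\mathrm{Err}(g^*)}\ge\frac12\sqrt{v_2}\ge c\sqrt{d/m}$. ∎
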